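\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Sample Sizes for Binary Marginal Independence Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A bi-directed graph defines a marginal independence model for binary
variables, whose dimension is the number of connected vertex sets. We ask how
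many observations are needed to estimate an arbitrary distribution in the model
to within a small total variation distance $\eps$. Let the graph be connected,
with $n$ vertices, and let $\ell$ be the largest number of leaves of a spanning
tree. We show that a constant multiple of $(n+2^\ell)/\eps^2$ observations is
necessary, and that $O(n^2\log(n/\eps)/\eps^2)+(\ell/\eps)^{O(\ell)}$
observations suffice, although the dimension can exceed $(n/\ell)^\ell$. For
fixed $\ell$ we determine the sample size up to logarithmic factors and an
additive term of order $n^2/\eps^2$. It is $\eps^{-2}$ times the dimension of
the model obtained by shortening every path of degree-two vertices to at most
$\lceil\eps^{-2}\rceil$ vertices. Cell probabilities are allowed to vanish. We
make no claim that the estimators can be computed efficiently.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

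Cox and Wermuth (1993) proposed representing patterns of marginal independence
by graphs. For binary variables the resulting models were studied by Kauermann
(1997) and by Drton and Richardson (2008). The latter authors showed that the
model $\bB(G)$ of a bi-directed graph $G$ has one parameter for each connected
set of vertices. They observed that there can be many more such parameters than
in the log-linear model with the same edges, and that the parameters are tied to
each other by inequalities. Later work has supplied other parametrizations and
ways of defining smaller submodels (Lupparelli et al., 2009; Evans and
Richardson, 2013; Roverato et al., 2013).

One reason for imposing a graphical model on a large contingency table is to
estimate the table from fewer observations than it has cells. For Ising models
the gain is known. The sample size needed for accuracy $\eps$ in total variation
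is of the order of the dimension divided by $\eps^2$ (Devroye et al., 2020). In
this paper we consider the same question for $\bB(G)$. Counting parameters does
not answer it, because the inequalities can make the model very thin in most
directions.

As an illustration take two trees with $n$ vertices. A \emph{comb} is a path
with one further vertex attached to each of its vertices. A \emph{spider}
consists of $\ell$ paths of equal length attached to a common centre. If $\ell$
is about $\log n/\log\log n$, then both models have a dimension that grows
faster than any power of $n$. For the comb this reflects a real difficulty, and
the sample size must be at least of order $2^{n/2}$. For the spider we will see
that any fixed accuracy is reached with a sample size polynomial in $n$.

What separates the two trees is the number of their leaves, and this explanation
extends to all connected graphs. Let $\ell$ be the largest number of leaves of a
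spanning tree of $G$. At any sufficiently small fixed accuracy, the logarithm of
the required sample size lies between constant multiples of
\[
  \ell+\log n \qquad\text{and}\qquad \ell\log\ell+\log n .
\]
Thus sparsity alone gives no protection against exponential sample sizes, whereas
long chains of variables cost only a polynomial amount, however much they
increase the dimension. We also identify the quantity that replaces the
dimension at accuracy $\eps$. It is the number of connected sets that remain when
all paths of degree-two vertices are shortened to about $\eps^{-2}$ vertices. For
fixed $\ell$ this gives the sample size up to logarithmic factors and an additive
term of order $n^2/\eps^2$. The results hold uniformly over the model, including
its boundary.

We proceed as follows. In \S\ref{sec:graphs} we recall the model and describe
the structure of graphs with few leaves. The main results are stated in
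\S\ref{sec:results}, and the lower bounds are proved in \S\ref{sec:lower}. In
\S\ref{sec:cover} we bound the covering numbers of the model, using the fact that
cell probabilities are non-negative. The dependence of this bound on $\ell$ is
improved in \S\ref{sec:many}. Related work and the remaining gaps are discussed
in \S\ref{sec:discussion}. The Appendix contains three lemmas that do not involve
graphs.

\section{Bi-directed graphs, leaves and threads}\label{sec:graphs}

Throughout, $G=(V,E)$ is a connected bi-directed graph with $n\ge3$ vertices. For
$A\subseteq V$ let $\Sp(A)$ be the set of vertices that are in $A$ or adjacent to
$A$, and let $[A]$ be the set of connected components of $A$. Connected sets are
non-empty. The model $\bB(G)$ consists of the distributions of binary vectors
$X=(X_v\mid v\in V)$ under which $X_C$ is independent of
$X_{V\setminus\Sp(C)}$ for every connected set $C$ (Richardson, 2003).

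We code the two states as $\pm1$. Write $\chi_A(x)=\prod_{v\in A}x_v$, and let
$\kappa_A$ be the mean of $\chi_A(X)$. A distribution is in $\bB(G)$ if and only
if the components of every vertex set are mutually independent (Drton and
Richardson, 2008, \S2). Equivalently,
\begin{equation}\label{eq:factor}
  \kappa_A=\prod_{C\in[A]}\kappa_C\qquad\text{for all }A\subseteq V .
\end{equation}
We identify a distribution with its density $z$ relative to the uniform
distribution on $\{\pm1\}^V$. The marginal density of $X_W$ is
$z_W=\sum_{A\subseteq W}\kappa_A\chi_A$. For functions on a cube, $\E$ and
$\|\cdot\|_r$ refer to the uniform distribution, and $\hat f(A)=\E f\chi_A$. The
total variation distance between $z$ and $z'$ is $\|z-z'\|_1/2$. We will often
use that
\begin{equation}\label{eq:basic}
  z_W\le 2^{|W\setminus W'|}z_{W'}\quad\text{and}\quad
  \|z_{W'}\|_2\le\|z_W\|_2\qquad\text{for }W'\subseteq W .
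\end{equation}

\begin{lemma}\label{lem:expand}
Let $\kappa$ and $\kappa^0$ be real arrays that satisfy \eqref{eq:factor}, with
associated functions $z$ and $z^0$. Put
$\delta_A=\prod_{C\in[A]}(\kappa_C-\kappa^0_C)$. Then
\[
  z_W=\sum_{A\subseteq W}\delta_A\,\chi_A\,z^0_{W\setminus\Sp(A)} .
\]
\end{lemma}

\begin{proof}
For $B\subseteq W$, multiply out
$\kappa_B=\prod_{C\in[B]}(\delta_C+\kappa^0_C)$. This gives the sum of
$\delta_A\kappa^0_{A'}$ over all decompositions $B=A\cup A'$ with
$A'\cap\Sp(A)=\emptyset$. Multiply by $\chi_B$, sum over $B$, and collect the
terms with the same $A$.
\end{proof}

\begin{definition}
The \emph{leaf number} $\ell\ge2$ of $G$ is the largest number of leaves of a
spanning tree. The \emph{core} $S$ is the set of vertices whose degree is not two.
If $G$ is a cycle, we choose one vertex to form the core instead. The components
$R_1,\dots,R_p$ of $R=V\setminus S$ are paths, which we call \emph{threads}. For
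$m\ge3$, let $G^{(m)}$ be obtained by contracting edges within threads until each
thread with more than $m$ vertices has exactly $m$. We write $D_m$ for the number
of connected sets of $G^{(m)}$.
\end{definition}

Thus $D_m=\dim\bB(G^{(m)})$, and $D_n=\dim\bB(G)$.

\begin{example}[{\it Comb and spider}]\label{ex:spider}
A comb has $\ell=n/2$. A spider with $\ell\ge3$ legs of $L$ vertices each has leaf
number $\ell$ and dimension $(L+1)^\ell+\ell\binom{L+1}{2}$. For fixed $\ell$, its
number $D_m$ is of order $\min(n,m)^\ell$.
\end{example}

Bounds of the following kind are well known (Kleitman and West, 1991; Fellows et
al., 2009). We give a short proof of the version that we need.

\begin{lemma}\label{lem:core}
The core and the threads satisfy $|S|+p\le12\ell$.
\end{lemma}

\begin{proof}
We may assume that $G$ is not a cycle. Take a spanning tree with $\ell$ leaves,
and let $Q$ be the set of vertices whose degree in the tree is not two. Then
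$|Q|\le2\ell$, and the tree consists of $|Q|-1$ paths between members of $Q$. The
set $Q'$ of vertices within tree distance two of $Q$ therefore has at most
$10\ell$ elements.

Suppose that $u\notin Q'$ is joined to $v$ by an edge outside the tree, and let the
tree path from $u$ to $v$ begin with $u,u_1,u_2$. Replace the edge $u_1u_2$ by
$uv$. If $u_2=v$, then $u_1$ becomes a leaf and no leaf is lost. Otherwise $u_1$
and $u_2$ become leaves and at most one leaf is lost. Both cases contradict the
choice of the tree. Hence the vertices outside $Q'$ have degree two in $G$, and
they form at most $2\ell$ paths. It follows that $S\subseteq Q'$, and that every
thread contains one of these paths or a vertex of $Q'\setminus S$.
\end{proof}

Orient each thread. We call $A\subseteq V$ \emph{anchored} if its intersection with
each thread is the union of an initial interval and a final interval, either of
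which may be empty. In a thread that is not contained in $A$, the non-empty
intervals among these two are the \emph{runs} of $A$. The last vertex of an initial
run, or the first vertex of a final run, is its \emph{free end}. The \emph{shape} of
$A$ records $A\cap S$, the threads contained in $A$, and which runs are present. The
shape determines how $A$ splits into components, and these components are again
anchored. Every connected set that meets $S$ is anchored.

\begin{lemma}\label{lem:count}
Let $3\le m'\le m$.
\begin{itemize}
\item[(i)] A connected anchored set has $d\le\ell$ free ends. If they lie in threads
with $L_1,\dots,L_d$ vertices, listed with multiplicity, then
$\prod_k\min(L_k,m)\le3^dD_m$.
\item[(ii)] We have $D_m\le(3m/m')^\ell D_{m'}$ and $D_m\le(2^{36}m)^\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
If the set has at least two vertices, then its free ends are leaves in any of its
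spanning trees. Extending such a tree to a spanning tree of $G$ does not reduce the
number of leaves, so $d\le\ell$.

The number of sets of a given shape in $G^{(m)}$ is a product over threads. A thread
that has $L$ vertices in $G^{(m)}$ contributes $L-1\ge L/3$ if it carries one run,
in which case $L\ge2$. It contributes $\binom{L-1}{2}\ge L^2/9$ if it carries two
runs, in which case $L\ge3$. This proves (i). Passing from $m'$ to $m$ multiplies
the product by at most $3m/m'$ for each run. The connected sets that miss $S$ are
intervals in threads, and their number grows by a factor of at most $(m/m')^2$. This
gives the first bound in (ii). The second follows because $G^{(3)}$ has at most
$36\ell$ vertices.
\end{proof}

\section{Sample size requirements}\label{sec:results}

Let $N(G,\eps)$ be the least $N$ for which some estimator, given $N$ independent
observations from any distribution in $\bB(G)$, is within total variation distance
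$\eps$ of that distribution with probability at least $2/3$. We assume that
$0<\eps\le\eps_0$, where $\eps_0\le1/20$ is a sufficiently small absolute constant,
and we put
\[
  \lambda=\ell\log(n/\eps).
\]
The letter $c$ denotes positive absolute constants. The constants implied by
$O(\cdot)$ are absolute as well.

\begin{theorem}\label{thm:leaves}
For every connected graph $G$ with $n\ge3$ vertices and leaf number $\ell$, and
every $\eps\le\eps_0$,
\[
  c\,\frac{n+2^\ell}{\eps^2}\;\le\;N(G,\eps)\;\le\;
  O\Big(\frac{n^2\log(n/\eps)}{\eps^2}\Big)+\Big(\frac{\ell}{\eps}\Big)^{O(\ell)} .
\]
\end{theorem}

\begin{theorem}\label{thm:dim}
In the same setting, let $m=\lceil\eps^{-2}\rceil$. Then
\[
  \Big(\frac c\ell\Big)^{\ell}\,\frac{D_m}{\eps^2}\;\le\;N(G,\eps)\;\le\;
  \lambda^{O(\ell^2)}\,\frac{D_m}{\eps^2}+O\Big(\frac{n^2\lambda}{\eps^2}\Big).
\]
\end{theorem}

The proofs occupy \S\S\ref{sec:lower}--\ref{sec:many}. The next statement is
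immediate from the two theorems, Lemma~\ref{lem:core} and Example~\ref{ex:spider}.

\begin{corollary}
Consider connected graphs and $\eps\le\eps_0$.
\begin{itemize}
\item[(i)] For fixed $\eps$, the sample size is polynomial in $n$ if
$\ell\log\ell=O(\log n)$, and it is not polynomial if $\ell/\log n\to\infty$.
\item[(ii)] If $s$ vertices have degree other than two, then
$N(G,\eps)\ge c\,2^{s/12}/\eps^2$.
\item[(iii)] For spiders with a fixed number $\ell\ge3$ of legs, $N(G,\eps)$ is of
order $\eps^{-2\ell-2}$ when $n^{-1/2}\le\eps\le n^{-1/\ell}$, up to powers of
$\log n$.
\end{itemize}
\end{corollary}

For comparison we record what can be said in terms of the dimension. We use the
theorem of Vince (2022) and Haslegrave (2022) that the connected sets of a connected
graph on $n$ vertices have average size at least $(n+2)/3$. It implies that
\begin{equation}\label{eq:third}
  \text{some vertex lies in at least one third of all connected sets.}
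\end{equation}

\begin{proposition}\label{prop:param}
We have $N(G,\eps)=O(D_n\log n/\eps^2)$. If $\eps\le1/(40\sqrt n)$, then also
$N(G,\eps)\ge cD_n/\eps^2$.
\end{proposition}

\begin{proof}
The minimum distance estimator has expected error $O(\sqrt{k/N})$, where $k$ is the
Vapnik--Chervonenkis dimension of the sets $\{z>z'\}$ with $z,z'\in\bB(G)$ (Devroye
and Lugosi, 2001). By \eqref{eq:factor}, each value $z(x)-z'(x)$ is a polynomial of
degree at most $n$ in $r=2D_n$ variables. Any $k\ge r$ such polynomials have at most
$(8enk/r)^r$ sign patterns (Goldberg and Jerrum, 1995). Hence $k=O(D_n\log n)$. The
lower bound is the case $m=n$ of Lemma~\ref{lem:lowerdim}.
\end{proof}

The dimension also limits the behaviour of the likelihood. The following remark bears
on the question of Drton and Richardson (2008, \S4) about tables with zero counts.

\begin{proposition}\label{prop:mle}
If fewer than $D_n/3$ cells have a positive count, then some maximum likelihood
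estimate in $\bB(G)$ has a zero cell probability.
\end{proposition}

\begin{proof}
The model is compact, so a maximizer $z$ exists. Suppose that it is positive, and let
$v$ be as in \eqref{eq:third}. By Lemma~\ref{lem:expand}, every non-negative function
$z+\sum_{C\ni v}t_C\chi_Cz_{V\setminus\Sp(C)}$, with $C$ connected, is in $\bB(G)$.
Its moment at $C$ is $\kappa_C+t_C$, so the summands are linearly independent. Some
non-zero combination of them vanishes on all observed cells. It has mean zero, and
moving along it leads to a zero cell without changing the likelihood.
\end{proof}

For a spider with long legs, the table can thus be estimated accurately from samples
far too small to give a maximum likelihood estimate that is unique and positive.

\section{Lower bounds}\label{sec:lower}

Call a function $h$ \emph{rooted} if it is a linear combination of functions $\chi_C$,
where the sets $C$ are connected and have a common vertex. If $h$ is rooted and
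$1+h\ge0$, then $1+h\in\bB(G)$. Indeed, both sides of \eqref{eq:factor} vanish when
$A$ is disconnected.

We use Fano's inequality in the following form. Suppose that the model contains $M$
distributions at mutual total variation distance greater than $2\eps$, each with
Kullback--Leibler divergence at most $\beta$ from the uniform distribution. Then
\begin{equation}\label{eq:fano}
  \beta N(G,\eps)\ge\tfrac23\log M-\log2 .
\end{equation}
The model contains all product distributions, so $N(G,\eps)\ge cn/\eps^2$; this is the
case of the empty graph in Devroye et al.\ (2020).

\begin{lemma}\label{lem:fano}
Suppose that there are at least $e^{D/8}/2$ rooted functions $h$, at mutual $L^1$
distance greater than $1/4$, with $\|h\|_2\le2$ and $\|h\|_\infty\le1/(20\eps)$. Then
$N(G,\eps)\ge cD/\eps^2$.
\end{lemma}

\begin{proof}
The densities $1+20\eps h$ are in $\bB(G)$, and their total variation distances exceed
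$2\eps$. Their divergence from the uniform distribution is at most
$\|20\eps h\|_2^2\le1600\eps^2$. For $D\ge100$ apply \eqref{eq:fano}. For smaller $D$
use the bound $cn/\eps^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:leaves}]
Let $I$ be the set of leaves of a spanning tree with $\ell$ leaves. Every superset of
$V\setminus I$ is connected. Hence $h=\chi_{V\setminus I}\,g(x_I)$ is rooted for every
function $g$. By the Gilbert--Varshamov bound there are at least $e^{2^\ell/8}$
functions $g$ with values $\pm1$, any two of which differ at more than a quarter of the
points. Apply Lemma~\ref{lem:fano} with $D=2^\ell$, and combine the result with the
bound $cn/\eps^2$.
\end{proof}

\begin{lemma}\label{lem:lowerdim}
If $G^{(m)}$ has $n'$ vertices and $\eps\le1/(40\sqrt{n'})$, then
$N(G,\eps)\ge cD_m/\eps^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:third}, some vertex of $G^{(m)}$ is in $D\ge D_m/3$ connected sets. Put
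$h=D^{-1/2}\sum_Cg_C\chi_C$, where the sum is over these sets and the $g_C$ are
independent standard normal variables. Each $h(x)$ is standard normal. With probability
at least $1/2$ we therefore have
\begin{equation}\label{eq:good}
  \|h\|_2\le2\quad\text{and}\quad\|h\|_\infty\le2\sqrt{n'} .
\end{equation}
For any fixed $h'$, the distance $\|h-h'\|_1$ has mean at least $\sqrt{2/\pi}>3/4$, and
it is a $D^{-1/2}$-Lipschitz function of $g$. By Gaussian concentration it is at most
$1/4$ with probability at most $e^{-D/8}$. So a maximal family of realizations that
satisfy \eqref{eq:good}, with mutual distances greater than $1/4$, has at least
$e^{D/8}/2$ members.

Now replace each variable of $G^{(m)}$ by the product of the variables that were
contracted to it. This preserves all norms and gives rooted functions for $G$, to which
Lemma~\ref{lem:fano} applies.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dim}]
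Let $m'=\lfloor(19200\,\ell\eps^2)^{-1}\rfloor$. If $m'\ge3$, then $G^{(m')}$ has at
most $12\ell m'$ vertices, and Lemma~\ref{lem:lowerdim} gives
$N(G,\eps)\ge cD_{m'}/\eps^2$. Since $m/m'=O(\ell)$, the claim follows from
Lemma~\ref{lem:count}(ii). If $m'<3$, then $m=O(\ell)$. The same lemma gives
$D_m\le O(\ell)^\ell$, and the bound $c/\eps^2$ suffices.
\end{proof}

\begin{remark}\label{rem:chain}
The terms of order $n^2$ in the upper bounds cannot be replaced by terms of order $n$.
Let $G$ be a long path, and choose $k$ non-adjacent intervals of $k$ vertices each, with
$k=\lfloor\sqrt n\rfloor-1$. On each interval the proof of Lemma~\ref{lem:lowerdim}
provides $e^{ck^2}$ densities $1+h/(2\sqrt k)$. Their Hellinger affinities are at most
$1-c/k$, and their divergences from the uniform distribution are at most $1/k$. By the
Gilbert--Varshamov bound there are $e^{ck^3}$ products of these densities, any two of
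which differ in at least half of the factors. They are at total variation distance at
least $c$, so \eqref{eq:fano} gives $N(G,\eps_0)\ge cn^{3/2}$.
\end{remark}

\section{Covering the model}\label{sec:cover}

Given $M$ candidate distributions, the estimator of Yatracos (1985) selects one whose
total variation distance from the true distribution is, with probability at least
$2/3$, at most three times that of the best candidate plus $O(\sqrt{\log(2M)/N})$.
Consequently,
\begin{equation}\label{eq:yatracos}
  N(G,\eps)=O(\log(2M)/\eps^2)
  \quad\text{if $M$ balls of $L^1$ radius $\eps/4$ cover $\bB(G)$.}
\end{equation}

We first fix the margins of the threads to high precision. Call $\cP\subseteq\bB(G)$
\emph{$\tau$-narrow} if $|\kappa_I-\kappa'_I|\le\tau$ for any two of its members and
every connected $I\subseteq R$. There are at most $n^2$ such sets $I$, so $\bB(G)$ is a
union of at most $(3/\tau)^{n^2}$ families that are $\tau$-narrow.

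Let $\cP$ be $\tau$-narrow with $n^2\tau\le1/2$, and fix a member $z^0$. For
$W\subseteq R$ define
\[
  \bar z_W=\sum_{A\subseteq W}\tau^{|[A]|}\,z^0_{W\setminus\Sp(A)} .
\]
The weights $\tau^{|[A]|}$ sum to at most $(1+\tau)^{n^2}\le1+2n^2\tau$. By
Lemma~\ref{lem:expand}, every $z\in\cP$ satisfies
\begin{equation}\label{eq:envelope}
  z_W\le\bar z_W,\qquad \|z_W-z^0_W\|_1\le2n^2\tau,\qquad
  \|\bar z_W\|_2\le2\|z^0_W\|_2 .
\end{equation}

\begin{proposition}\label{prop:cover}
Let $\tau=\eps n^{-52\ell}$ and $m=\lceil\eps^{-2}\rceil$. Every $\tau$-narrow family
$\cP$ can be partitioned into at most $\exp(\lambda^{O(\ell^2)}D_m)$ sets of $L^1$
diameter at most $\eps$.
\end{proposition}

Applied with $\eps/4$ in place of $\eps$, this gives the upper bound in
Theorem~\ref{thm:dim}, by \eqref{eq:yatracos} and Lemma~\ref{lem:count}(ii). For the
rest of the section we fix $\tau$, $\cP$ and $z^0$. The idea of the proof is as follows.
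We cut the threads into pieces on which $z^0$ has bounded $L^2$ norm, and show that only
logarithmically many pieces matter. The moments of the connected sets that end in given
pieces are then coefficients of a multilinear form, and $z\ge0$ forces these forms into
a small set.

We will use \emph{edge variables}. Attach an independent uniform sign $y_e$ to each edge
that meets $R$, and put $x_v=y_ey_{e'}$ if $e$ and $e'$ are the two edges at $v\in R$.
Then $x_R$ is uniform. For an interval $I$ of a thread, $\chi_I$ is the product of the
two signs on the edges that leave $I$.

Cut each thread into consecutive \emph{segments} by moving along it and closing the
current segment $J$ as soon as $\|z^0_J\|_2^2>2$. Segments that satisfy this inequality
are \emph{full}. Only the last segment of a thread can fail to be full.

\begin{lemma}\label{lem:segment}
If $Y$ is a union of at most $d$ segments, then $\|z^0_Y\|_2\le3^d$. There is an absolute
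constant $\rho<1$ such that $\E\sqrt{z^0_J}\le\rho$ for every full segment $J$.
\end{lemma}

\begin{proof}
Delete the last vertex of each segment of $Y$. The remaining pieces are non-adjacent, and
the density of each has norm at most $\sqrt2$. Hence \eqref{eq:basic} gives
$\|z_Y^0\|_2\le(2\sqrt2)^d$.

Let $J$ be full, and put $q=\sum_I\kappa^0_I\chi_I$ and $s=\|q\|_2$, where $I$ ranges
over the intervals in $J$. By \eqref{eq:factor},
\[
  2<\|z_J^0\|_2^2\le\prod_I\big(1+(\kappa^0_I)^2\big)\le e^{s^2}.
\]
In the edge variables $q$ is a quadratic polynomial, so $\|q\|_4\le3s$ by Bonami's
inequality (O'Donnell, 2014, Ch.~9). H\"older's inequality yields
\[
  s^2=\E(z^0_J-1)q\le3s\,\|z_J^0-1\|_{4/3}
  \le3s\,\|z_J^0-1\|_1^{1/2}\|z^0_J-1\|_2^{1/2}.
\]
Thus $\|z_J^0-1\|_1\ge s^2/27\ge(\log2)/27$. The claim follows from
$\|z_J^0-1\|_1^2\le8\big(1-\E\sqrt{z_J^0}\big)$.
\end{proof}

Choose an integer $K=O(\lambda)$ with $\rho^K\le\sqrt\tau/2$. If a thread has more than
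$4K$ segments, we call the union of its first $2K$ segments a \emph{window}, and likewise
the union of its last $2K$ segments. The windows are disjoint. Each window $W$ contains
$K$ non-adjacent full segments, so $\E\sqrt{z_W^0}\le\rho^K$ by Jensen's inequality and
independence. Hence the event
\[
  O_W=\{z^0_W\le\tau\}
\]
has uniform probability at least $1/2$. By \eqref{eq:envelope}, its probability under any
$z\in\cP$ is at most $3n^2\tau$.

An anchored set is \emph{short} if it contains no window. Two short sets have the same
\emph{type} if they have the same shape and their corresponding free ends lie in the same
segments. We regard a type as a family $\cA$ of sets, and call it \emph{connected} if its
members are connected. There are at most $2^{|S|}(4K+2)^{2p}=\lambda^{O(\ell)}$ types.
For an array $a$ we write $\|a\|_\cA^2=\sum_{A\in\cA}a_A^2$.

Consider a type $\cA$ with $d$ free ends, and let $Y$ be the union of the segments that
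contain them. The set $A_0=A\setminus Y$ is the same for all $A\in\cA$. For $z\in\cP$ let
$F_z(x_Y)$ be the average of $\chi_{A_0}z$ over $x_{V\setminus Y}$. Because $z\ge0$,
\begin{equation}\label{eq:F}
  |F_z|\le z_Y\le\bar z_Y,\qquad\text{and}\qquad
  \kappa_A=\hat F_z(A\cap Y)\quad\text{for }A\in\cA .
\end{equation}
Parseval's identity, \eqref{eq:envelope} and Lemma~\ref{lem:segment} give
\begin{equation}\label{eq:typenorm}
  \|\kappa\|_\cA\le\|\bar z_Y\|_2\le2\cdot3^d .
\end{equation}

\begin{lemma}\label{lem:reduce}
For all $z,z'\in\cP$,
\[
  \|z-z'\|_1\le\frac\eps2+\lambda^{O(\ell)}
  \max_{\cA\ \mathrm{connected}}\|\kappa-\kappa'\|_\cA .
\]
\end{lemma}

\begin{proof}
For an anchored set $A$ let $M(A)=V\setminus\Sp(A\cup S)$. Every vertex set is uniquely of
the form $A\cup A'$ with $A$ anchored and $A'\subseteq M(A)$. Hence
\begin{equation}\label{eq:anchored}
  z=\sum_{A\text{ anchored}}\kappa_A\,\chi_A\,z_{M(A)} .
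\end{equation}
The sum has at most $2^{|S|}n^{2p}\le n^{24\ell}$ terms.

\emph{Step 1: only short sets matter.} Let $W$ be a window and $f$ any function. Let
$\psi$ be the average of $\chi_Wf$ over $x_W$, and put $\pi_Wf=f-\chi_W\psi$. The map
$\pi_W$ deletes the coefficients $\hat f(B)$ with $B\supseteq W$. Since $\psi$ does not
depend on $x_W$,
\[
  \|\psi\|_1\le2\|\psi1_{O_W}\|_1\le2\|f1_{O_W}\|_1+2\|\pi_Wf\|_1 ,
\]
and so $\|f\|_1\le3\|\pi_Wf\|_1+2\|f1_{O_W}\|_1$. For any other window $W'$ we have
$\|(\pi_Wf)1_{O_{W'}}\|_1\le2\|f1_{O_{W'}}\|_1$. Let $\pi$ be the product of the maps
$\pi_W$ over all $w\le24\ell$ windows. Iterating gives
\[
  \|f\|_1\le3^w\|\pi f\|_1+6^w\max_W\|f1_{O_W}\|_1 .
\]
Take $f=z-z'$, for which the maximum is at most $6n^2\tau$. A set $A\cup A'$ as above
contains a window only if $A$ does. Thus $\pi$ restricts the sum \eqref{eq:anchored} to
short sets. Put $b_A=\chi_Az^0_{M(A)}$. By \eqref{eq:envelope}, replacing $z_{M(A)}$ and
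$z'_{M(A)}$ by $z^0_{M(A)}$ changes $\pi f$ by at most $4n^{24\ell+2}\tau$ in $L^1$. Since
$n\ge3$ and $10n^{48\ell+2}\tau\le\eps/2$, we obtain
\begin{equation}\label{eq:step1}
  \|z-z'\|_1\le\frac\eps2+3^{24\ell}
  \Big\|\sum_{A\text{ short}}(\kappa_A-\kappa'_A)\,b_A\Big\|_1 .
\end{equation}

\emph{Step 2: the sum over one type.} Let $\cA$, $d$ and $Y$ be as before the lemma, and
fix $x_{V\setminus Y}$. For $A\in\cA$, the function $b_A$ of $x_Y$ is a linear combination
of the $\chi_{(A\cup A')\cap Y}$ with $A'\subseteq M(A)$. The vertex just beyond a free end
is never in $A\cup A'$, so $(A\cup A')\cap Y$ determines the free ends of $A$. Hence the
functions $b_A$, $A\in\cA$, are orthogonal in $x_Y$.

The set $M_0=M(A)\setminus\Sp(Y)$ is the same for all $A\in\cA$, because $A\cup Y$ is. As
$|\Sp(Y)\setminus Y|\le2d$, inequality \eqref{eq:basic} gives
$|b_A|\le4^dz^0_{M(A)\cap Y}\,z^0_{M_0}$. By Lemma~\ref{lem:segment}, the $L^2$ norm of
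$b_A$ in $x_Y$ is at most $12^dz^0_{M_0}$. We bound the $L^1$ norm in $x_Y$ by the $L^2$
norm, and then average over $x_{V\setminus Y}$. This gives
\begin{equation}\label{eq:step2}
  \Big\|\sum_{A\in\cA}a_Ab_A\Big\|_1\le12^d\|a\|_\cA,\qquad d\le2p\le24\ell .
\end{equation}

\emph{Step 3: passing to components.} Splitting sets into their components maps $\cA$
injectively into a product of at most $24\ell$ connected types, which have $d$ free ends
in total. By \eqref{eq:factor}, the array $(\kappa_A\mid A\in\cA)$ is part of the tensor
product of the corresponding arrays. Change one factor at a time from $\kappa$ to
$\kappa'$, and bound the other factors by \eqref{eq:typenorm}. This shows that
$\|\kappa-\kappa'\|_\cA$ is at most $2^{O(\ell)}$ times the maximum in the lemma. Insert
this into \eqref{eq:step2}, and sum over the types in \eqref{eq:step1}.
\end{proof}

For a multilinear form $T$ we write $\|T\|_2$ for the Euclidean norm of its array of
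coefficients.

\begin{lemma}\label{lem:width}
Let $\cA$ be a connected type whose $d\ge1$ free ends lie in the segments $J_1,\dots,J_d$.
There are $d$-linear forms $T_z$, $z\in\cP$, on
$\mathbb R^{|J_1|}\times\dots\times\mathbb R^{|J_d|}$ such that
\[
  \|\kappa-\kappa'\|_\cA\le\|T_z-T_{z'}\|_2\qquad\text{and}\qquad
  \E\sup_{z\in\cP}|T_z(g^1,\dots,g^d)|\le\lambda^{O(\ell)},
\]
where $g^1,\dots,g^d$ are independent standard normal vectors.
\end{lemma}

\begin{proof}
Traverse the $k$-th run towards its free end. Let $f_k$ be the edge by which $J_k$ is
entered. Let $E_k$ be the set of the $|J_k|$ edges by which the vertices of $J_k$ are left
in this direction. For $A\in\cA$, let $e_k\in E_k$ be the edge that leaves the $k$-th free
end. The edges $e_1,\dots,e_d$ are distinct and determine $A$, and
$\chi_{A\cap Y}=\prod_ky_{f_k}y_{e_k}$. In the edge variables define
\[
  \phi_z(y)=y_{f_1}\cdots y_{f_d}\,F_z(x_Y).
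\]
By \eqref{eq:F}, $\kappa_A=\hat\phi_z(\{e_1,\dots,e_d\})$. The first claim therefore holds
for
\[
  T_z(u^1,\dots,u^d)=\sum\hat\phi_z(\{e_1,\dots,e_d\})\,u^1_{e_1}\cdots u^d_{e_d},
\]
where the sum is over all tuples of distinct edges $e_k\in E_k$.

Let $\phi^{(j)}$ denote the homogeneous part of degree $j$ of $\phi$, viewed as a
multilinear polynomial. From \eqref{eq:F} and \eqref{eq:typenorm} we have
$\E\sup_z|\phi_z|\le2\cdot3^d$. We also need a crude bound for the homogeneous parts.
Insert Lemma~\ref{lem:expand} into \eqref{eq:anchored}. This writes each $z\in\cP$ as a
linear combination of fixed functions $\chi_Bz^0_W$. The coefficients are bounded in
absolute value by numbers that do not depend on $z$ and sum to at most $2n^{24\ell}$. The
linear map $z\mapsto\phi_z$ takes $\chi_Bz_W^0$ to a function bounded in absolute value by
$z^0_{W\cap Y}$, whose homogeneous parts have $L^2$ norm at most $3^d$. Hence
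\[
  \E\sup_z|\phi_z^{(j)}|\le n^{24\ell}\cdot2\cdot3^d\qquad\text{for every }j .
\]
Since $d\le\ell$, Lemma~\ref{lem:pisier} with $k=\lceil24\ell\log_2n\rceil$ gives
$\E\sup_z|\phi_z^{(d)}|\le\lambda^{O(\ell)}$.

Extend $g^k$ by zero outside $E_k$, and let $s_1,\dots,s_d$ be independent uniform signs.
Then
\[
  T_z(g^1,\dots,g^d)=\E_s\Big[s_1\cdots s_d\,\phi_z^{(d)}(u)\Big],
  \qquad u=\sum_ks_kg^k .
\]
For fixed $s$, the coordinates of $u$ are independent centred normal variables with
variance at most two. Given their absolute values, we can write
$u_e=\|u\|_\infty t_ey_e$ with $t_e\in[0,1]$ and $y$ uniform. By multilinearity, the value
of $\phi^{(d)}_z$ at $(t_ey_e)$ is the mean of its value at $(\xi_ey_e)$, where the $\xi_e$
are independent signs with means $t_e$. It follows that
\[
  \E\sup_z|T_z(g^1,\dots,g^d)|\le\E\|u\|_\infty^d\cdot\E\sup_z|\phi_z^{(d)}| .
\]
The first factor is at most $O(d+\log n)^{d/2}$, which completes the proof.
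\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
By Lemma~\ref{lem:reduce} there is a $\delta=\eps\lambda^{-O(\ell)}$ such that
$\|z-z'\|_1\le\eps$ whenever $\|\kappa-\kappa'\|_\cA\le2\delta$ for all connected types. Fix
such a type. If it has no free end, then it consists of a single set, and $O(1/\delta)$
classes of diameter $2\delta$ suffice. Otherwise apply Lemma~\ref{lem:chaos} to the forms
of Lemma~\ref{lem:width}. We may take an integer $H$ with $m\le H\le\lambda^{O(\ell)}m$. We
obtain a partition of $\cP$ into classes of $\|\cdot\|_\cA$-diameter at most $2\delta$. By
Lemma~\ref{lem:count}, the logarithm of the number of classes is at most
\[
  \log H\prod_k\min(|J_k|,H)\le3^\ell D_H\log H
  \le3^\ell(3H/m)^\ell D_m\log H\le\lambda^{O(\ell^2)}D_m .
\]
The common refinement of these $\lambda^{O(\ell)}$ partitions has the required properties.
\end{proof}

\section{Graphs with many threads}\label{sec:many}

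The exponent $\ell^2$ in Proposition~\ref{prop:cover} arises because a factor
$\lambda^{O(\ell)}$ is lost in accuracy and then raised to the power $\ell$. To avoid this we
apply the proposition to one thread at a time, after closing the thread into a cycle.
Lemma~\ref{lem:tensor} then combines the threads in such a way that the errors are added
rather than multiplied.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:leaves}]
If there are no threads, then $n\le12\ell$, and the empirical distribution needs only
$O(2^n/\eps^2)$ observations. Assume that $p\ge1$. Put $\eta=\eps/(6000\,\ell)$ and
$\tau=\eta^2n^{-104}$. The model is a union of $\exp(O(n^2\log(n/\eps)))$ families that are
$\tau$-narrow. Fix one such family $\cP$, and define $\bar z_W$ as in \S\ref{sec:cover}.

The function $\bar z_R=\prod_k\bar z_{R_k}$ is positive. Each factor has mean at least one,
and the product has mean at most two. Let $\mu=\mu_0\otimes\dots\otimes\mu_p$ be the
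distribution with density proportional to $\bar z_R$, where $\mu_0$ is uniform on
$\{\pm1\}^S$ and $\mu_k$ is a distribution on $\{\pm1\}^{R_k}$. For $z\in\cP$ put
$F=(z/\bar z_R)^{1/2}$. Then $0\le F\le2^{|S|/2}$ and $\|F\|_{L^2(\mu)}\le1$. Moreover,
\begin{equation}\label{eq:hell}
  \|z-z'\|_1\le2\|\sqrt z-\sqrt{z'}\|_2\le3\|F-F'\|_{L^2(\mu)} .
\end{equation}

Fix a thread $R_k$, and let $W=V\setminus\Sp(R_k)$. At most two vertices lie outside
$R_k\cup W$, so $z\le4z_{R_k}z_W$. Fix a value $x'$ of the variables outside $R_k$, and
define the function $\Phi=z(\cdot,x')/(4z_W(x'))$ of $x_{R_k}$. If $z_W(x')=0$, put $\Phi=0$.
Then $0\le\Phi\le z_{R_k}$, and
\[
  F(\cdot,x')=a(x')\,g,\qquad g=(\Phi/\bar z_{R_k})^{1/2},\qquad
  a=2\,(z_W/\bar z_{R\setminus R_k})^{1/2}.
\]
Here $0\le g\le1$ and $\|a\|_{L^2(\mu)}\le2$.

We claim that the functions $g$ that arise from all $z\in\cP$ and all $x'$ have an
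$\eta$-net $\cN_k$ in $L^2(\mu_k)$, consisting of such functions, with
\begin{equation}\label{eq:net}
  \log(2|\cN_k|)\le\big(\log(n)/\eta\big)^{O(1)} .
\end{equation}
This is clear if $|R_k|=1$. Otherwise join a new vertex $o$ to both ends of $R_k$. On the
resulting cycle consider the density $z_{R_k}+x_o\Phi$. Let $B\subseteq R_k$, and write
$B=A\cup A'$, where $A\cup\{o\}$ is the component of $o$ in $B\cup\{o\}$. In $G$, the set
$A'$ is adjacent neither to $A$ nor to any vertex outside $R_k$. So \eqref{eq:factor} gives
$\hat\Phi(B)=\hat\Phi(A)\kappa_{A'}$. The new density therefore belongs to the model of the
cycle. These densities form a $\tau$-narrow family for the core $\{o\}$.

A cycle has leaf number two and satisfies $D_m\le(m+1)^2$. By the choice of $\tau$,
Proposition~\ref{prop:cover} applies with $\eta^2$ in place of $\eps$. For two members of the
same class of the resulting partition,
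\[
  \|g-g'\|^2_{L^2(\mu_k)}\le\|\Phi-\Phi'\|_1
  \le\|z_{R_k}-z'_{R_k}+x_o(\Phi-\Phi')\|_1\le\eta^2 .
\]
This proves \eqref{eq:net}.

Replacing each $g$ by a nearest member of $\cN_k$ changes $F$ by at most $2\eta$ in
$L^2(\mu)$. Thus Lemma~\ref{lem:tensor} applies. By \eqref{eq:hell}, it gives a cover of
$\cP$ by $L^1$ balls of radius $108p\eta\le\eps/4$. Since $|S|+p\le12\ell$, the logarithm of
the number of balls is at most $(\ell\log(n)/\eps)^{O(\ell)}$. Finally, $(\log n)^j\le j!\,n$
for every $j$. The last bound is therefore at most
$n(\ell/\eps)^{O(\ell)}\le n^2+(\ell/\eps)^{O(\ell)}$. Take the union of the covers over all
families, and apply \eqref{eq:yatracos}.
\end{proof}

\begin{remark}
There are at most $2^{n^2}$ graphs on $V$, so the covers for all connected graphs with leaf
number at most $\ell$ can be pooled. The upper bound in Theorem~\ref{thm:leaves} then holds
when only $\ell$ is known. If the true distribution is outside all of these models, the error
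is at most $\eps$ plus three times its distance from the nearest of them.
\end{remark}

\section{Related Work and Discussion}\label{sec:discussion}

The factorization \eqref{eq:factor} and the dimension formula are due to Drton and Richardson
(2008), in slightly different coordinates. Lemma~\ref{lem:expand} extends their formulas for
derivatives of cell probabilities to all orders. The rooted functions of \S\ref{sec:lower} span
the directions of one step of their Iterative Conditional Fitting algorithm, started at the
uniform distribution. Boege et al.\ (2022) study the algebraic geometry of related models. For
Gaussian bi-directed graph models, Drton et al.\ (2019) show that the sample size needed for a
bounded likelihood is determined by the largest connected component. We are not aware of
earlier minimax bounds for the binary models.

The parity distributions used for the bound $2^\ell$ are familiar as non-signalling
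correlations (Barrett and Pironio, 2005). Kranakis et al.\ (1997) showed that the leaf number is
within one of the Vapnik--Chervonenkis dimension of the family of connected sets. That result
bounds the number of parameters by $n^{O(\ell)}$. The upper bound in Theorem~\ref{thm:leaves}
shows that $n$ can be removed from the base of this power when observations are counted instead
of parameters.

Suppose that the legs of a spider are known to be uniformly distributed. The conditional mean
of the centre is then a bounded polynomial of degree at most $\ell$ in the partial products
along the legs. In this case a covering bound of the form $\exp(\eps^{-2\ell})$, with logarithmic
factors in the exponent, can be derived from the inequality of Bohnenblust and Hille (1931). The
use of such inequalities in learning is due to Eskenazis and Ivanisvili (2022); see also
Eskenazis et al.\ (2023). The work in \S\ref{sec:cover} is needed because the threads may carry
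arbitrary and unknown one-dependent distributions. Of the tools in the Appendix,
Lemma~\ref{lem:pisier} is a version of Pisier's logarithmic bound on the Rademacher projection
(Pisier, 1989), with a proof in the manner of Bourgain and Milman (1987). Lemma~\ref{lem:chaos}
is a minoration of the kind proved for chaos of order two by Talagrand (1992). The step applied
to each fibre in Lemma~\ref{lem:tensor} is a penalized form of convex aggregation (Juditsky and
Nemirovski, 2000).

The upper bounds depend on the variables being binary. Suppose instead that each variable has
four states, written as a pair of signs $(a_v,s_v)$. Every density $1+g(a)\prod_vs_v$ with
$|g|\le1$ has uniform proper margins, and so is Markov with respect to every connected graph.
The argument of \S\ref{sec:lower} then shows that $c\,2^n/\eps^2$ observations are needed, even
for a path.

Our results leave three gaps. First, at fixed accuracy the exponents $\ell$ and $\ell\log\ell$ in
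Theorem~\ref{thm:leaves} do not match. Second, the cost of the threads themselves is not
determined. For a path at fixed accuracy we have shown only that it lies between the orders
$n^{3/2}$ and $n^2\log n$. Third, the estimators search through a cover of the model. We do not
know whether the same sample sizes suffice for maximum likelihood estimation, or for a procedure
that can be computed in polynomial time.

\appendix
\section*{Appendix: Functions on Product Spaces}

As before, $\phi^{(j)}$ is the homogeneous part of degree $j$ of a function $\phi$ on a cube.

\begin{lemma}\label{lem:pisier}
Let $1\le d\le k$ be integers. Suppose that a family of functions on a cube satisfies
$\E\sup_\phi|\phi|\le\beta$, and $\E\sup_\phi|\phi^{(j)}|\le2^k\beta$ for all $j$. Then
$\E\sup_\phi|\phi^{(d)}|\le2(2k^2)^d\beta$.
\end{lemma}

\begin{proof}
Let $|t|\le1/2$. The sum $\sum_jt^j\phi^{(j)}(y)$ is the mean of $\phi$ at $(\xi_ey_e)$, where
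the $\xi_e$ are independent signs with mean $t$. Hence the polynomials
$q_{\phi,y}(t)=\sum_{j\le k}t^j\phi^{(j)}(y)$ satisfy
\[
  \E\sup_\phi|q_{\phi,y}(t)|\le\beta+2^k\beta\sum_{j>k}2^{-j}=2\beta .
\]
By Markov's inequality for polynomials, differentiation multiplies the supremum norm on
$[-1/2,1/2]$ of a polynomial of degree at most $k$ by at most $2k^2$. By the Hahn--Banach and
Riesz theorems there is thus a signed measure $\sigma$ on this interval, of total variation at
most $(2k^2)^d$, such that $\int q\,d\sigma$ is the coefficient of $t^d$ for every such
polynomial $q$. In particular $\phi^{(d)}(y)=\int q_{\phi,y}\,d\sigma$. Integrating the displayed
bound against $|\sigma|$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:chaos}
Let $\mathcal T$ be a set of $d$-linear forms on $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_d}$
with $\E\sup_T|T(g^1,\dots,g^d)|\le\Lambda$ for independent standard normal vectors $g^k$. Let
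$0<\delta\le\Lambda$, and let $H\ge256\,d^23^d\Lambda^2/\delta^2$ be an integer. Then
$\mathcal T$ is covered by at most $H^r$ balls of radius $\delta$ in $\|\cdot\|_2$, where
$r=\prod_k\min(n_k,H)$.
\end{lemma}

\begin{proof}
Write $|T|=\E|T(g^1,\dots,g^d)|$. Integrating one argument at a time and using Minkowski's
inequality gives $\E T(g^1,\dots,g^d)^4\le3^d\|T\|_2^4$. By H\"older's inequality,
$|T|\ge3^{-d/2}\|T\|_2$. Take $H$ independent copies $g^k_1,\dots,g^k_H$ of each $g^k$, and define
the seminorm
\[
  |T|_H=H^{-d}\sum_{h_1,\dots,h_d}|T(g^1_{h_1},\dots,g^d_{h_d})| .
\]
We pass from $|T|$ to $|T|_H$ by replacing an expectation with a sample mean in one argument at a
time. Let $T$ range over the difference set $\mathcal T-\mathcal T$. When the other arguments are
fixed, symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma~6.3 and
Theorem~4.12) bound the expected supremum of the error in argument $k$ by
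\[
  4\,\E\sup_T\Big|T\Big(\dots,\frac1H\sum_hs_hg_h^k,\dots\Big)\Big|
  =\frac4{\sqrt H}\,\E\sup_T|T(\dots,g^k,\dots)| ,
\]
where the $s_h$ are uniform signs. Average over the other arguments, each of which is standard
normal, and sum over $k$. It follows that for some realization,
\[
  \big||T|_H-|T|\big|\le8d\Lambda/\sqrt H\le\delta':=3^{-d/2}\delta/2
  \qquad\text{for all }T\in\mathcal T-\mathcal T .
\]
A subset of $\mathcal T$ whose mutual distances in $\|\cdot\|_2$ exceed $\delta$ then has mutual
distances between $\delta'$ and $2\Lambda+\delta'$ in $|\cdot|_H$. This seminorm depends only on the
restriction of a form to the product of the spans of the sample vectors, and these restrictions
form a space of dimension at most $r$. By comparison of volumes, the subset has at most
$(3+4\Lambda/\delta')^r\le H^r$ members. A maximal such subset gives the cover.
\end{proof}

In the last lemma, a \emph{fibre in direction $k$} of a function on a product space is obtained by
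fixing the value $x'$ of all coordinates except the $k$-th. Norms $\|\cdot\|$ are $L^2$ norms.

\begin{lemma}\label{lem:tensor}
Let $\mu_0\otimes\dots\otimes\mu_p$ be a positive product distribution on a finite set
$\Omega_0\times\dots\times\Omega_p$, and let $0<\eta\le1/(9p)$. For $1\le k\le p$ let $\cN_k$ be a
non-empty finite set of functions $\Omega_k\to[-1,1]$, with $\log(2|\cN_k|)\le h$. Let $\mathcal F$
be a family of functions $F$ with values in $[0,b]$ and $\|F\|\le1$. Suppose that for each $F$ and
each $k\ge1$ there is a function $F^k$ with $\|F-F^k\|\le2\eta$, whose fibres in direction $k$ have
the form $a(x')g_{x'}$ with $g_{x'}\in\cN_k$ and $\|a\|\le2$. Then $\mathcal F$ is covered by at most
$2(1+b/\eta)^{|\Omega_0|H^p}$ balls of radius $36p\eta$, where $H=O(h/\eta^4)$.
\end{lemma}

\begin{proof}
Independently for each $k\ge1$, draw a sample $x_1,\dots,x_H$ from $\mu_k$. For $w$ in the span of
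$\cN_k$, let $|w|$ be the least value of $\sum_g|\alpha_g|$ over all representations
$w=\sum_g\alpha_gg$. Given a function $u$ on $\Omega_k$, let $\Pi_ku$ be the minimizer over this span
of
\[
  J(w)=\|w\|^2-\frac2H\sum_iu(x_i)w(x_i)+\eta^2|w|^2 .
\]
It depends on $u$ only through the values at the sample points. Put
\[
  \xi=\max_{g\in\cN_k}\Big|\frac1H\sum_iu(x_i)g(x_i)-\langle u,g\rangle\Big| .
\]
Symmetrization and the maximal inequality for sub-Gaussian variables give
$\E\xi^2=O(h\|u\|^2/H)$. We choose $H=O(h/\eta^4)$ so that $\E\xi^2\le\eta^4\|u\|^2$.

The quantity $J(w)+\|u\|^2$ differs from $\|w-u\|^2+\eta^2|w|^2$ by at most
$2\xi|w|\le\xi^2/\eta^2+\eta^2|w|^2$. By strong convexity, $J(w)\ge J(\Pi_ku)+\|\Pi_ku-w\|^2$ for every
$w$ in the span. Together these facts give
\begin{equation}\label{eq:prox}
  \|\Pi_ku-w\|^2\le\|u-w\|^2+2\xi^2/\eta^2+2\eta^2|w|^2 .
\end{equation}

Given $F\in\mathcal F$, let $F_0$ be obtained by rounding its values down to multiples of $\eta$. For
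$k=1,\dots,p$, let $F_k$ be obtained by applying $\Pi_k$ to every fibre of $F_{k-1}$ in direction $k$.
Put $e_k^2=\E\|F_k-F\|^2$, so that $e_0\le\eta$. The function $F_{k-1}$ is independent of the $k$-th
sample. Apply \eqref{eq:prox} to each of its fibres, with $w$ the corresponding fibre of $F^k$. If
$e_{k-1}\le1$, we obtain
\[
  \E\|F_k-F^k\|^2\le(e_{k-1}+2\eta)^2+2\eta^2(1+e_{k-1})^2+8\eta^2\le(e_{k-1}+6\eta)^2 .
\]
Hence $e_k\le e_{k-1}+8\eta$, and by induction $e_p\le9p\eta$. Thus $\|F_p-F\|\le18p\eta$ with
probability at least $3/4$.

Consider a finite subset of $\mathcal F$ whose mutual distances exceed $36p\eta$. For some realization
of the samples, the last inequality holds for at least half of its members, and these members have
distinct functions $F_p$. But $F_p$ is determined by the values of $F_0$ on the product of $\Omega_0$
with the $p$ samples. There are at most $(1+b/\eta)^{|\Omega_0|H^p}$ possibilities for these values. A
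maximal such subset gives the cover.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Barrett, J. and S. Pironio (2005). Popescu--Rohrlich correlations as a unit of nonlocality.
\emph{Phys. Rev. Lett.} 95, 140401.
\item Boege, T., S. Petrovi\'c and B. Sturmfels (2022). Marginal independence models. In
\emph{Proc. ISSAC 2022}. arXiv:2112.10287.
\item Bohnenblust, H. F. and E. Hille (1931). On the absolute convergence of Dirichlet series.
\emph{Ann. of Math.} 32, 600--622.
\item Bourgain, J. and V. D. Milman (1987). New volume ratio properties for convex symmetric bodies in
$\mathbb R^n$. \emph{Invent. Math.} 88, 319--340.
\item Cox, D. R. and N. Wermuth (1993). Linear dependencies represented by chain graphs.
\emph{Statist. Sci.} 8, 204--218.
\item Devroye, L. and G. Lugosi (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.
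\item Devroye, L., A. Mehrabian and T. Reddad (2020). The minimax learning rates of normal and Ising
undirected graphical models. \emph{Electron. J. Stat.} 14, 2338--2361.
\item Drton, M., C. Fox, A. K\"aufl and G. Pouliot (2019). The maximum likelihood threshold of a path
diagram. \emph{Ann. Statist.} 47, 1536--1553.
\item Drton, M. and T. S. Richardson (2008). Binary models for marginal independence.
\emph{J. R. Stat. Soc. Ser. B} 70, 287--309.
\item Eskenazis, A. and P. Ivanisvili (2022). Learning low-degree functions from a logarithmic number
of random queries. In \emph{Proc. STOC 2022}.
\item Eskenazis, A., P. Ivanisvili and L. Streck (2023). Low-degree learning and the metric entropy of
polynomials. \emph{Discrete Anal.}
\item Evans, R. J. and T. S. Richardson (2013). Marginal log-linear parameters for graphical Markov
models. \emph{J. R. Stat. Soc. Ser. B} 75, 743--768.
\item Fellows, M., D. Lokshtanov, N. Misra, M. Mnich, F. Rosamond and S. Saurabh (2009). The complexity
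ecology of parameters: an illustration using bounded max leaf number. \emph{Theory Comput. Syst.} 45,
822--848.
\item Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik--Chervonenkis dimension of concept
classes parameterized by real numbers. \emph{Mach. Learn.} 18, 131--148.
\item Haslegrave, J. (2022). The path minimises the average size of connected induced subgraphs.
\emph{Discrete Math.} 345, 112799.
\item Juditsky, A. and A. Nemirovski (2000). Functional aggregation for nonparametric regression.
\emph{Ann. Statist.} 28, 681--712.
\item Kauermann, G. (1997). A note on multivariate logistic models for contingency tables.
\emph{Austral. J. Statist.} 39, 261--276.
\item Kleitman, D. J. and D. B. West (1991). Spanning trees with many leaves.
\emph{SIAM J. Discrete Math.} 4, 99--106.
\item Kranakis, E., D. Krizanc, B. Ruf, J. Urrutia and G. Woeginger (1997). The VC-dimension of set
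systems defined by graphs. \emph{Discrete Appl. Math.} 77, 237--257.
\item Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lupparelli, M., G. M. Marchetti and W. P. Bergsma (2009). Parameterizations and fitting of
bi-directed graph models to categorical data. \emph{Scand. J. Stat.} 36, 559--576.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge
University Press.
\item Richardson, T. S. (2003). Markov properties for acyclic directed mixed graphs.
\emph{Scand. J. Stat.} 30, 145--157.
\item Roverato, A., M. Lupparelli and L. La Rocca (2013). Log-mean linear models for binary data.
\emph{Biometrika} 100, 485--494.
\item Talagrand, M. (1992). Sudakov-type minoration for Gaussian chaos processes.
\emph{Israel J. Math.} 79, 207--224.
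\item Vince, A. (2022). A lower bound on the average size of a connected vertex set of a graph.
\emph{J. Combin. Theory Ser. B} 152, 153--170.
\item Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's
entropy. \emph{Ann. Statist.} 13, 768--774.
\end{list}

\end{document}
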